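# The Cost of Leaving One Observation Out in Nonparametric Regression Models

Claude

*Autonomous unpublished manuscript*

This paper determines, up to constants, what is lost when each fitted value must be computed without the response at the same point. For every closed set of candidate mean vectors we construct a leave-one-out rule. At every response vector $y$, its residual sum of squares exceeds that of least squares by at most the largest downward bias of the latter under independent errors $\pm 8y_i$. No condition is placed on the design, the responses or the stability of least squares. For symmetric convex classes the bound is optimal within a factor 64, simultaneously for every pattern of absolute responses. For bounded responses and classes star-shaped about zero, the minimax excess is found within a factor 81. For convex classes containing zero, the same bound is obtained for the sum of products of residual and response. Applications are given to error variance estimation under any design, and to random design prediction over symmetric convex classes when the response has only a second moment.

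## Introduction

Consider the regression model

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $x_i$ are fixed points of an arbitrary set and the errors are independent with mean zero. Let $\mathcal F$ be a class of candidate mean functions, and let $\Theta\subset\mathbb R^n$ be the closure of $\{(f(x_1),\dots,f(x_n)):f\in\mathcal F\}$. We also write $m$ for the vector of means. The residual sum of squares of least squares is

$$Q(y)=\min_{\theta\in\Theta}\|y-\theta\|^2 .\tag{2}$$

When $m\in\Theta$, the residual-based estimator $Q(Y)/n$ underestimates the error variance on average, because each response helps to fit itself. One remedy is a degrees of freedom correction, as in Hall and Marron (1990). Another is a *leave-one-out rule*, that is, a Borel map $h:\mathbb R^n\to\mathbb R^n$ such that $h_i(y)$ does not depend on $y_i$. Such a rule gives two estimators,

$$\frac1n\sum_{i=1}^n\{Y_i-h_i(Y)\}^2\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\{Y_i-h_i(Y)\}Y_i .\tag{3}$$

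The second was proposed by Alharbi and Patil, and its terms are also used in linear models by Kline et al. (2020). Alharbi and Patil asked whether omitting $Y_i$ matters, and how the two forms compare. For a kernel smoother they found the effect of the omission negligible, and they suggested that the method extends to other smoothers.

Simply refitting without $Y_i$ does not give such an extension. Let $\Theta=\{\mathbf 1,-\mathbf 1\}$, and let $y$ have equally many entries $1$ and $-1$. Then $Q(y)=2n$. Every refitted value equals $-y_i$, so the leave-one-out sum of squares is $4n$. We therefore ask how small the *excess*

$$\|y-h(y)\|^2-Q(y)$$

can be made by the best leave-one-out rule.

The answer is known for linear models. If $\Theta$ is a subspace with projection matrix $H$, the rule of Forster and Warmuth (2002) has excess at most $2\sum_iH_{ii}y_i^2$; see also Vaškevičius and Zhivotovskiy (2023) and Mourtada et al. (2021). In binary classification the corresponding problem is solved by the one-inclusion graph (Haussler et al., 1994; Dughmi et al., 2025).

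For general classes, Qian and Xu (2026) obtain bounds with a multiplicative constant in front of the in-sample loss. Gao and Qian (2026) give optimal bounds for finite classes and bounded losses when the predictions are selected from the class. Fogel and Feder (2025) treat logarithmic loss. Sequential forecasters are also leave-one-out rules, but they lose a factor $\log n$ even when $\mathcal F$ consists of constants (Vovk, 2001). We know of no earlier sharp result for squared error and general nonlinear classes.

We show that the optimal excess is governed by the downward bias of $Q$ itself. Let $\xi_1,\dots,\xi_n$ be independent symmetric signs, and let $\circ$ denote the coordinatewise product. For $\mu,w\in\mathbb R^n$ put

$$D(\mu,w)=\|w\|^2-EQ(\mu+\xi\circ w)=E\sup_{\theta\in\Theta}\big\{2\langle\xi\circ w,\theta-\mu\rangle-\|\theta-\mu\|^2\big\},\tag{4}$$

and $D^*(w)=\sup_\mu D(\mu,w)$. Thus $D(\mu,w)$ is the amount by which $Q$ underestimates the total error variance when the mean is $\mu$ and the errors are $\pm w_i$. Clearly $0\le D^*(w)\le\|w\|^2$. The last expression in (4) is the offset Rademacher complexity of Rakhlin and Sridharan (2014) and Liang et al. (2015).

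Our rule is defined as follows. Let $P(z)$ be the point of $\Theta$ nearest to $z$, with ties broken lexicographically. Let $\eta_1,\dots,\eta_n$ be independent, equal to $3$ with probability $2/3$ and to $-3$ otherwise, so that $E\eta_j=1$. Set

$$\phi_i(t;y)=E\,P_i(\eta_1y_1,\dots,\eta_{i-1}y_{i-1},\,t,\,\eta_{i+1}y_{i+1},\dots,\eta_ny_n).\tag{5}$$

This is a nondecreasing function of $t$ that does not involve $y_i$. The proposed fitted value is

$$g_i(y)=\sup\{u\in\mathbb R:\ \phi_i(-3u;y)\ge u\}.\tag{6}$$

When $\phi_i$ is continuous, $g_i$ solves $g_i=\phi_i(-3g_i;y)$. In words, the missing response is replaced by a value that contradicts the prediction. The rule has no tuning parameter.

Two ingredients have precedents. Averaging fits to perturbed responses goes back at least to Breiman (2000), and the covariance between fit and perturbation is the covariance penalty of Efron (2004). Shrinking a linear prediction toward zero according to its leverage is due to Vovk (2001), Azoury and Warmuth (2001) and Forster and Warmuth (2002).

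## The Main Results

### The Nonasymptotic Results

The set $\Theta$ is always nonempty and closed. Each result states which of the following assumptions it uses.

A1: $\Theta$ is star-shaped about zero: $s\Theta\subset\Theta$ for $0\le s\le1$.

A2: $\Theta$ is convex and contains zero.

A3: $\Theta$ is convex and $\Theta=-\Theta$.

A4: The errors in (1) are independent, with mean zero and finite variances.

The first theorem needs none of them.

**Theorem 2.1** *For every $y\in\mathbb R^n$,*

$$\|y-g(y)\|^2\le Q(y)+D^*(8y).\tag{7}$$

*If $y\in[-B,B]^n$ and $g$ is truncated coordinatewise to $[-B,B]$, then (7) holds with $D(\mu,8y)$ in place of $D^*(8y)$, for some $\mu\in[-B,B]^n$ depending on $y$.*

To state its optimality, define

$$V(B)=\inf_h\sup_{y\in[-B,B]^n}\{\|y-h(y)\|^2-Q(y)\},\qquad U(B)=\sup\Big\{\sum_i\operatorname{Var}(Y_i)-EQ(Y)\Big\}.$$

The infimum is over all leave-one-out rules. The supremum in $U(B)$ is over independent $Y_i$ with values in $[-B,B]$.

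**Theorem 2.2**

*(i) For every $\Theta$ and $B>0$,*

$$U(B)\le V(B)\le U(9B).$$

*Under A1, $U(B)\le V(B)\le81\,U(B)$.*

*(ii) Under A3, the excess of $g$ is at most $64D(0,y)$ for every $y\in\mathbb R^n$. Conversely, for every leave-one-out rule $h$ and every $w\in\mathbb R^n$,*

$$\max_{y:\ |y_i|=|w_i|\text{ for all }i}\{\|y-h(y)\|^2-Q(y)\}\ge D(0,w).$$

**Remark:** Under A3, the single rule $g$ is minimax within a factor 64 for every pattern $(|y_1|,\dots,|y_n|)$, even against rules that are told this pattern. Theorem 2.1 also holds for a lower semicontinuous penalty that is bounded below and finite somewhere. In that case $P$ and $Q$ are the penalized minimizer and minimum, and $D$ is the first expression in (4).

The product form in (3) calls for a different rule, namely

$$\gamma_i(y)=2\int_0^1\phi_i(0;sy)\,ds .\tag{8}$$

**Theorem 2.3** *Under A2, for every $y\in\mathbb R^n$,*

$$\big|\langle y,\,y-\gamma(y)\rangle-Q(y)\big|\le D^*(8y).$$

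*Under A3 the right side is at most $64D(0,y)$. For every leave-one-out rule $h$ and every $w$, some $y$ with $|y_i|=|w_i|$ for all $i$ satisfies $\langle y,y-h(y)\rangle-Q(y)\ge D(0,w)$.*

For convex classes, the expectation in (5) can be avoided. Draw $\eta$ once, and let $\check g_i$ be the $i$th coordinate of the minimizer of

$$\sum_{j\ne i}(\eta_jy_j-\theta_j)^2+4\theta_i^2\qquad\text{over }\theta\in\Theta.\tag{9}$$

This is one weighted least squares problem for each fitted value.

**Theorem 2.4**

*(i) Under A2, $E\|y-\check g\|^2\le Q(y)+\frac43D^*(8y)$ for every $y$.*

*(ii) Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$ with $EY^2<\infty$. Let $\mathcal F$ be a symmetric convex class of measurable functions, each a pointwise limit of a sequence from one countable subclass. Let $\hat m(x)$ be the value $\check g_n$ for the design $(X_1,\dots,X_{n-1},x)$. Then*

$$E\{Y_n-\hat m(X_n)\}^2\le\inf_{f\in\mathcal F}E\{Y-f(X)\}^2+\frac{86}{n}\,E\sup_{f\in\mathcal F}\sum_{i=1}^n\{2\xi_iY_if(X_i)-f(X_i)^2\}.$$

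### The Asymptotic Results

We return to (1), and define

$$\hat\sigma_1^2=\frac1n\|Y-g(Y)\|^2,\qquad\hat\sigma_2^2=\frac1n\langle Y,Y-\gamma(Y)\rangle,\qquad\delta_n=\frac1nED^*(8Y).$$

One further assumption is used for the limit distribution.

A5: The errors have a common law with variance $\sigma^2$ and fourth moment $\mu_4<\infty$. This law, the function $m\in\mathcal F$ and the class $\mathcal F$ do not depend on $n$. The class is uniformly bounded, and

$$J(\delta)=\int_0^\delta\sup_\nu\sqrt{\log N(u,\mathcal F,L_2(\nu))}\,du<\infty,$$

where $N$ is the covering number and $\nu$ ranges over finitely supported probability measures.

**Theorem 2.5** *Suppose A4 holds.*

*(i) For every mean vector, $E\|g(Y)-m\|^2\le Q(m)+n\delta_n$.*

*(ii) If $m\in\Theta$, then $E|\hat\sigma_1^2-n^{-1}\sum_i\varepsilon_i^2|\le2\delta_n$. Under A2 the same bound holds for $\hat\sigma_2^2$.*

*(iii) Under A5, for every sequence of designs, $\delta_n=o(n^{-1/2})$ and*

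$$\sqrt n(\hat\sigma_1^2-\sigma^2)\xrightarrow{d}N(0,\mu_4-\sigma^4).$$

*If A2 also holds, then $\hat\sigma_2^2$ has the same limit.*

### Discussion

Theorem 2.2 describes the cost of omitting $Y_i$. The lower bound is the usual averaging argument over independent responses. The substance lies in the upper bound: for a star-shaped class, no response vector forces an excess of larger order than independent responses do. In this sense, leaving out adds to the residual sum of squares an amount of the same order as least squares removes by overfitting.

Theorem 2.3 shows that, for convex classes containing zero, the product form can follow $Q$ with the same accuracy. Theorem 2.5 then carries the limit law of Alharbi and Patil from a kernel smoother under a uniform design to nonlinear classes under any design. Its entropy condition is sufficient only. Under regular designs, special estimators need less smoothness (Müller et al., 2003).

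Theorem 2.4(ii) requires no boundedness of $\mathcal F$ and no condition on the law of $X$. The offset bounds of Liang et al. (2015) assume a bounded class or a lower isometry condition. Constrained least squares itself can be suboptimal even for linear classes (Vaškevičius and Zhivotovskiy, 2023). When $\mathcal F$ is a linear space of dimension $p$, our remainder is at most $86\,p\,n^{-1}\sup_xE(Y^2\mid X=x)$. This recovers the order of the Forster–Warmuth bound.

The quantity $D^*$ can be of larger order than the minimax risk in a correctly specified model. That risk has a simpler comparison. Let $R$ be the minimax value of $E\|\hat m-m\|^2$ over $m\in\Theta$ and over errors satisfying A4 with variances at most $\sigma^2>0$. Let $R_-$ be the corresponding value for leave-one-out rules.

**Proposition 2.6** *Under A1, if $\Theta\subset[-B,B]^n$, then $R\le R_-\le(4+2B^2/\sigma^2)R$.*

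For $\Theta=[-B,B]^n$ we have $R_-\ge nB^2$ and $R\le n\sigma^2$. The order of this factor therefore cannot be improved, and a dependence on the size of the mean is unavoidable in general.

### Finite Sample Behavior

The following examples hold for every $n$, except the last. Their verification is in the Appendix.

(a) *Linear models.* Here $D^*(w)=\sum_iH_{ii}w_i^2$, and

$$\gamma_i(y)=\sum_{j\ne i}H_{ij}y_j,\qquad g_i(y)=\frac{\gamma_i(y)}{1+3H_{ii}}.$$

Thus $\hat\sigma_2^2$ has the form of the Alharbi–Patil estimator, with weights $H_{ij}$.

(b) *Finite classes.* If $\Theta$ has $M$ elements, the excess of $g$ is at most $128\max_iy_i^2\log M$. In the example of the Introduction it is at most $128\log2$, against $2n$ for refitting.

(c) *Low rank matrices.* Let $\Theta$ be the $p\times q$ matrices of rank at most $r$, where $1\le r\le\min(p,q)$. Then $V(B)$ is of exact order $B^2r(p+q)$. There is no logarithmic factor and no incoherence condition.

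(d) *Misspecification.* Let $\Theta=[-a,a]^n$ with $0<a\le1$, and let the responses be independent in $[-1,1]$ with arbitrary means. Every leave-one-out rule has $\sup\{E\|h(Y)-m\|^2-Q(m)\}\ge na$. The rule $a^{2/3}Y$ achieves $2na^{4/3}$. So, in contrast with Proposition 2.6, using $Y_i$ can improve the order under misspecification.

(e) *The role of A1.* For $\Theta=\{\mathbf1,-\mathbf1\}$ and large even $n$, we have $U(1)=0<V(1)$. Without A1, the enlargement of the range in Theorem 2.2(i) cannot be replaced by a constant factor.

## Conclusion

The cost of leaving out one observation is governed by the downward bias of the least squares residual sum. For symmetric convex classes the two agree within an absolute constant for every pattern of absolute responses, and the product form behaves in the same way. For star-shaped classes they agree in the minimax sense over bounded responses. The numerical constants have not been optimized. For nonconvex classes, (5) averages $2^{n-1}$ least squares fits, and we make no claim of efficient computation.

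## References

Alharbi, Y. F. and Patil, P. N. The estimation of error variance in nonparametric regression models.

Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43, 211-246.

Batson, J. and Royer, L. (2019). Noise2Self: blind denoising by self-supervision. *International Conference on Machine Learning*.

Breiman, L. (2000). Randomizing outputs to increase prediction accuracy. *Machine Learning* 40, 229-242.

Dughmi, S., Kalayci, Y. and York, G. (2025). Is transductive learning equivalent to PAC learning? *Algorithmic Learning Theory*.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *Journal of the American Statistical Association* 99, 619-632.

Fogel, Y. and Feder, M. (2025). Leave-one-out learning with log-loss. arXiv:2511.12718.

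Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* 64, 76-102.

Gao, P. and Qian, J. (2026). A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972.

Hall, P. and Marron, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika* 77, 415-419.

Haussler, D., Littlestone, N. and Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115, 248-292.

Kline, P., Saggio, R. and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica* 88, 1859-1898.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.

Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. *Mathematical Statistics and Learning* 4, 253-292.

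Müller, U. U., Schick, A. and Wefelmeyer, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. *Statistics* 37, 179-188.

Qian, J. and Xu, J. (2026). Leave-one-out prediction for general hypothesis classes. Preprint.

Rakhlin, A. and Sridharan, K. (2014). Online non-parametric regression. *Conference on Learning Theory*.

van der Vaart, A. W. and Wellner, J. A. (1996). Weak convergence and empirical processes. New York: *Springer*.

Vaškevičius, T. and Zhivotovskiy, N. (2023). Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli* 29, 473-495.

Vershynin, R. (2018). High-dimensional probability. Cambridge: *Cambridge University Press*.

Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review* 69, 213-248.

## Appendix

### Proof of Theorem 2.1

Adding the inequalities $\|z-P(z)\|^2\le\|z-P(z')\|^2$ and $\|z'-P(z')\|^2\le\|z'-P(z)\|^2$ gives

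$$\langle z-z',P(z)-P(z')\rangle\ge0 .$$

Hence $P_i$ is nondecreasing in its $i$th argument, and $\phi_i$ is nondecreasing in $t$. It follows that the set in (6) is a half-line with a finite endpoint. The supremum may be taken over rational $u$, so $g$ is Borel.

Write $\phi=\phi_i(\cdot\,;y)$ and $g=g_i(y)$. If $u<u'<g$, then $\phi(-3u)\ge\phi(-3u')\ge u'$. If $g<u'<u$, then $\phi(-3u)\le\phi(-3u')<u'$. Letting $u'\to g$ gives

$$\phi(-3u)\ge g\ \text{ for }u<g,\qquad\phi(-3u)\le g\ \text{ for }u>g.\tag{10}$$

**Lemma A.1** *Let $\phi$ be nondecreasing and let $g$ satisfy (10). Let $0<B\le\infty$ and $|t|\le B$. Put*

$$a=\tfrac23\phi(3t)+\tfrac13\phi(-3t),\qquad\Delta=\phi(3t)-\phi(-3t),$$

*and let $c$ and $\mu$ be the truncations of $g$ and $a$ to $[-B,B]$. Then*

$$(t-c)^2\le(t-\mu)^2+\tfrac83\,t\Delta .$$

*Proof.* Replacing $(\phi,g,t)$ by $(-\phi(-\,\cdot),-g,-t)$ preserves the hypotheses and the conclusion. We may therefore assume $t\ge0$, so that $\Delta\ge0$. Since

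$$(t-c)^2-(t-\mu)^2=2(t-c)(\mu-c)-(\mu-c)^2,$$

it suffices to prove $(t-c)(\mu-c)\le\frac43t\Delta$. There are four cases.

- If $g>t$, then (10) with $u=t$ gives $\phi(-3t)\ge g$. Thus $a\ge g$ and $\mu\ge c\ge t$. The product is nonpositive.
- If $g=t$, then $c=t$ and the product is zero.
- If $-t\le g<t$, then $c=g$ and $0<t-c\le2t$. By (10), $\phi(-3t)\le g$, so $\mu-c\le(a-g)_+\le\frac23\Delta$. The product is at most $\frac43t\Delta$.
- If $g<-t$, then (10) with $u=-t$ gives $\phi(3t)\le g$. Thus $a\le g$ and $\mu\le c\le t$. The product is nonpositive. ∎

Fix $y\in[-B,B]^n$, where $B=\infty$ is allowed. Put

$$Z=\eta\circ y,\qquad\hat\theta=P(Z),\qquad\bar\theta=E\hat\theta,\qquad\Delta_i(y)=\phi_i(3y_i;y)-\phi_i(-3y_i;y).$$

Conditioning on $\eta_i$ shows that $\bar\theta_i=\frac23\phi_i(3y_i;y)+\frac13\phi_i(-3y_i;y)$, and that

$$S(y):=E\langle Z-y,\hat\theta\rangle=\tfrac43\sum_iy_i\Delta_i(y).\tag{11}$$

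Let $c$ and $\mu$ be the coordinatewise truncations of $g(y)$ and $\bar\theta$ to $[-B,B]$. Summing Lemma A.1 over $i$ gives

$$\|y-c\|^2\le\|y-\mu\|^2+2S(y).\tag{12}$$

The vector $\mu$ is the projection of $\bar\theta$ on a box containing $y$, so $\langle y-\mu,\bar\theta-\mu\rangle\le0$. Expanding $\|y-\hat\theta\|^2$ about $\mu$ therefore gives

$$\|y-\mu\|^2\le E\|y-\hat\theta\|^2-E\|\hat\theta-\mu\|^2.\tag{13}$$

Next, the inequality $\|Z-\hat\theta\|^2\le\|Z-P(y)\|^2$ is equivalent to

$$\|y-\hat\theta\|^2\le Q(y)+2\langle Z-y,\hat\theta-P(y)\rangle .$$

Since $EZ=y$, this yields

$$E\|y-\hat\theta\|^2\le Q(y)+2S(y).\tag{14}$$

Combining (12), (13) and (14),

$$\|y-c\|^2-Q(y)\le4S(y)-E\|\hat\theta-\mu\|^2 .$$

It remains to bound the right side. Define the convex function

$$G(z)=\sup_{\theta\in\Theta}\{2\langle z,\theta-\mu\rangle-\|\theta-\mu\|^2\}.$$

The coordinates of $2(Z-y)$ are independent and centered, and they take the values $4y_i$ and $-8y_i$. The expectation of a convex function of a centered variable in $[-b,b]$ is largest when the variable is $\pm b$ with equal probabilities. Applying this fact to one coordinate at a time,

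$$\begin{aligned}4S(y)-E\|\hat\theta-\mu\|^2&=E\{4\langle Z-y,\hat\theta-\mu\rangle-\|\hat\theta-\mu\|^2\}\\&\le EG(2(Z-y))\le EG(8\xi\circ y)=D(\mu,8y).\end{aligned}\tag{15}$$

This proves both assertions.

With a penalty, the monotonicity argument is unchanged. The expected penalty of $\hat\theta$ is subtracted on the right of (14), and the penalty is subtracted inside the supremum defining $G$. The same steps then prove the extension stated in the Remark. ∎

### Proof of Theorem 2.2

If the $Y_i$ are independent, then $h_i(Y)$ is independent of $Y_i$. Hence $E\{Y_i-h_i(Y)\}^2\ge\operatorname{Var}(Y_i)$, and the expected excess of $h$ is at least $\sum_i\operatorname{Var}(Y_i)-EQ(Y)$. This proves $V(B)\ge U(B)$. Taking $Y=\xi\circ w$ proves the lower bound in (ii).

If $\mu,y\in[-B,B]^n$, then $\mu+8\xi\circ y$ has independent coordinates in $[-9B,9B]$. Thus $D(\mu,8y)\le U(9B)$, and Theorem 2.1 gives $V(B)\le U(9B)$.

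Under A1 we have $P(z)/\lambda\in\Theta$ for $\lambda\ge1$, so

$$Q(z/\lambda)\le Q(z)/\lambda^2 .\tag{16}$$

Taking $\lambda=9$ gives $U(9B)\le81U(B)$.

Under A3 the function $Q$ is convex and even, so $2Q(z)\le Q(\mu+z)+Q(\mu-z)$. Put $z=\xi\circ w$ and take expectations. This gives $D(\mu,w)\le D(0,w)$, and hence $D^*(w)=D(0,w)$. Since A3 implies A1, inequality (16) with $\lambda=8$ gives $D^*(8y)\le64D(0,y)$. ∎

### Proof of Theorem 2.3

Projection on a closed convex set satisfies $\|P(z)-P(y)\|^2\le\langle z-y,P(z)-P(y)\rangle$. Therefore

$$E\|\hat\theta-\bar\theta\|^2\le E\|P(Z)-P(y)\|^2\le S(y).$$

By (15) with $B=\infty$,

$$3S(y)\le D^*(8y).\tag{17}$$

Each function $D(\mu,\cdot)$ is convex, and $D(\mu,0)\le0$. So $D^*(sw)\le sD^*(w)$ for $0\le s\le1$, and

$$3S(sy)\le sD^*(8y).\tag{18}$$

Let $F(z)=\|z\|^2-Q(z)=\sup_{\theta\in\Theta}\{2\langle z,\theta\rangle-\|\theta\|^2\}$. This function is convex and differentiable, with $\nabla F=2P$ and $F(0)=0$. Hence

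$$EF(Z)=2\int_0^1E\langle Z,P(sZ)\rangle\,ds .$$

Fix $s$ and write $\phi=\phi_i(\cdot\,;sy)$. Conditioning on $\eta_i$,

$$E\{Z_iP_i(sZ)\}-y_i\phi(0)=2y_i\{\phi(3sy_i)-\phi(0)\}+y_i\{\phi(0)-\phi(-3sy_i)\}.$$

Both terms on the right are nonnegative, and their sum is at most $2y_i\Delta_i(sy)$. Sum over $i$, integrate, and use (11) and (18). The result is

$$0\le EF(Z)-\langle y,\gamma(y)\rangle\le3\int_0^1\frac{S(sy)}s\,ds\le D^*(8y).$$

By convexity of $F$ and (17),

$$0\le EF(Z)-F(y)\le E\langle Z-y,2P(Z)\rangle=2S(y)\le\tfrac23D^*(8y).$$

Since $\langle y,y-\gamma(y)\rangle-Q(y)=F(y)-\langle y,\gamma(y)\rangle$, subtracting the last two displays proves the upper bound. Its form under A3 follows from the proof of Theorem 2.2.

Finally, if $Y=\xi\circ w$, then $E\langle Y,h(Y)\rangle=0$ for every leave-one-out rule. Thus $E\{\langle Y,Y-h(Y)\rangle-Q(Y)\}=D(0,w)$, which proves the lower bound. ∎

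### Proof of Theorem 2.4

(i) Let $\theta^*$ be the unique minimizer of (9). For all $\theta\in\Theta$,

$$\sum_{j\ne i}(Z_j-\theta_j^*)(\theta_j-\theta_j^*)+(-3\theta_i^*-\theta_i^*)(\theta_i-\theta_i^*)\le0 .$$

So $\theta^*$ is the projection on $\Theta$ of the vector $Z$ with its $i$th coordinate replaced by $-3\theta_i^*$.

Fix $(\eta_j)_{j\ne i}$, and let $\psi(t)$ be the $i$th coordinate of the projection when $Z_i$ is replaced by $t$. Then $\psi$ is nondecreasing and $\psi(-3\check g_i)=\check g_i$, so (10) holds for $\psi$ and $\check g_i$. Apply Lemma A.1 with $B=\infty$, use Jensen's inequality in $\eta_i$, take expectations and sum over $i$. Together with (14) and (17), this gives

$$E\|y-\check g\|^2\le E\|y-\hat\theta\|^2+2S(y)\le Q(y)+4S(y)\le Q(y)+\tfrac43D^*(8y).$$

(ii) The countability assumption ensures measurability. The triples $(X_i,Y_i,\eta_i)$ are exchangeable, and (9) commutes with permutations. Hence

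$$E\{Y_n-\hat m(X_n)\}^2=n^{-1}E\sum_i(Y_i-\check g_i)^2 .$$

Apply (i) conditionally on the data. For every $f\in\mathcal F$, the expected value of $Q$ at the responses is at most $nE\{Y-f(X)\}^2$. Also $\frac43D^*(8y)\le\frac{256}3D(0,y)\le86D(0,y)$. The second expression in (4) completes the proof. ∎

### Proof of Theorem 2.5

By (7), $g(Y)$ is square integrable. Independence gives

$$E\|Y-g(Y)\|^2=E\|\varepsilon\|^2+E\|g(Y)-m\|^2,\qquad EQ(Y)\le E\|\varepsilon\|^2+Q(m).\tag{19}$$

Taking expectations in (7) proves (i).

Suppose $m\in\Theta$, so that $Q(Y)\le\|\varepsilon\|^2$. Put $T=\|Y-g(Y)\|^2-\|\varepsilon\|^2$. Then $T\le D^*(8Y)$ by (7), and $ET\ge0$ by (19). Hence $E|T|\le2ET_+\le2n\delta_n$. Moreover,

$$E\big|\,\|\varepsilon\|^2-Q(Y)\big|=E\|\varepsilon\|^2-EQ(Y)\le E\|Y-g(Y)\|^2-EQ(Y)\le n\delta_n .$$

Theorem 2.3 and the triangle inequality complete the proof of (ii).

For (iii), fix $\mu$ and put $\theta_0=P(\mu)$. Every $\theta\in\Theta$ satisfies $\|\theta-\theta_0\|\le2\|\theta-\mu\|$. Therefore

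$$D(\mu,w)\le E\sup_{t\in\Theta-\theta_0}\{2\langle\xi\circ w,t\rangle-\|t\|^2/4\}.\tag{20}$$

Let $b$ bound the class, and assume $w\ne0$. We use Dudley's inequality (van der Vaart and Wellner, 1996, Section 2.2), with $\nu$ giving mass $w_i^2/\|w\|^2$ to $x_i$. It states that the supremum of $|\langle\xi\circ w,t\rangle|$ over those $t\in\Theta-\theta_0$ with $\sum_iw_i^2t_i^2\le A$ has $L_2$ norm at most $C\|w\|J(\sqrt A/\|w\|)$.

Split the supremum in (20) at $\|t\|^2=n^{3/4}$. For the smaller $t$, the Cauchy–Schwarz inequality gives

$$\sum_iw_i^2t_i^2\le A:=2bn^{3/8}\Big(\sum_iw_i^4\Big)^{1/2}.$$

Since $J$ is concave and nondecreasing, these $t$ contribute at most $CJ(\delta)(\|w\|+\sqrt A/\delta)$, for any $\delta>0$.

For the larger $t$, put $W=\sup_t\langle\xi\circ w,t\rangle$. Their contribution is at most

$$E(2W-n^{3/4}/4)_+\le4n^{-3/4}EW^2\le Cn^{-3/4}\|w\|^2J(2b)^2 .$$

Neither bound depends on $\mu$. For $w=8Y$, assumption A5 gives $E\|w\|^2=O(n)$ and $E\sqrt A=O(n^{7/16})$. Thus $\limsup_n\sqrt n\,\delta_n\le CJ(\delta)$. Letting $\delta\to0$ shows that $\delta_n=o(n^{-1/2})$. The limit laws follow from (ii) and the central limit theorem for $n^{-1}\sum_i\varepsilon_i^2$. ∎

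### Proof of Proposition 2.6

We use random masking, a device familiar from self-supervised denoising (Batson and Royer, 2019). Let $f$ be any estimator and let $\lambda^2=2+B^2/\sigma^2$. Define $\tilde Y_i=(1+\xi_i)Y_i/\lambda$. These variables are independent, their mean vector $m/\lambda$ lies in $\Theta$, and

$$\operatorname{Var}(\tilde Y_i)=\{2\operatorname{Var}(Y_i)+m_i^2\}/\lambda^2\le\sigma^2 .$$

The rule $h_i(Y)=\lambda E\{f_i(\tilde Y)\mid Y,\ \xi_i=-1\}$ does not use $Y_i$. By Jensen's inequality, and since $\xi_i=-1$ has probability $1/2$,

$$E\{h_i(Y)-m_i\}^2\le2\lambda^2E\{f_i(\tilde Y)-m_i/\lambda\}^2 .$$

Summing over $i$ and optimizing over $f$ gives $R_-\le2\lambda^2R$. The inequality $R\le R_-$ is immediate. ∎

### Verification of the Examples

(a) Here $P=H$, so $\phi_i(t;y)=\sum_{j\ne i}H_{ij}y_j+H_{ii}t$. Also $D^*(w)=D(0,w)=E\|H(\xi\circ w)\|^2$. The formulas follow.

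(b) For $w\ne0$, put $\lambda=1/(2\max_iw_i^2)$. Hoeffding's lemma gives $E\exp[\lambda\{2\langle\xi\circ w,t\rangle-\|t\|^2\}]\le1$ for every $t$. Hence $D^*(w)\le\lambda^{-1}\log M$, and we take $w=8y$.

(c) In (20), each $t$ has rank at most $2r$. Thus $\langle\xi\circ w,t\rangle\le\sqrt{2r}\,\|\xi\circ w\|_{\rm op}\|t\|$, and $D^*(w)\le8rE\|\xi\circ w\|_{\rm op}^2$. A $p\times q$ matrix with independent centered entries bounded by $b$ has expected squared operator norm at most $Cb^2(p+q)$ (Vershynin, 2018, Theorem 4.4.5). This gives the upper bound. Conversely, $\Theta$ contains a subspace of dimension $r\max(p,q)$, so $V(B)\ge D(0,B\mathbf 1)\ge B^2r\max(p,q)$.

(d) Constant responses are allowed, so the supremum is at least $V(1)\ge D(0,\mathbf 1)=n-n(1-a)^2\ge na$. On the other hand, for $t=a^{2/3}$,

$$E(tY_i-m_i)^2-(|m_i|-a)_+^2\le t^2+2a|m_i|-tm_i^2\le t^2+a^2/t=2a^{4/3}.$$

(e) Let $T=\sum_i(1-Y_i)$ and $a=ET$. By symmetry we may assume $a\le n$. Since $Q(Y)=\|Y-\mathbf 1\|^2-4(T-n)_+$,

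$$\sum_i\operatorname{Var}(Y_i)-EQ(Y)\le-a^2/n+4E(T-n)_+ .$$

If $a\ge n/4$, the right side is at most $-n/16+4\sqrt n$. If $a<n/4$, Chernoff's bound gives

$$E(T-n)_+\le n(ea/n)^{n/2}\le e^2(e/4)^{n/2-2}a^2/n .$$

In both cases the bias is nonpositive for large $n$. It is zero when $Y=\mathbf 1$, so $U(1)=0$.

Now suppose $V(1)=0$. By truncation and compactness, some rule $h$ has nonpositive excess throughout $\{-1,1\}^n$. We claim that $h(y)=\mathbf 1$ whenever $y$ has $k\le n/2$ negative entries. This is clear for $k=0$. For larger $k$, the induction hypothesis and the leave-one-out property give $h_i(y)=1$ at each negative entry. These entries already contribute $4k=Q(y)$, so $h_i(y)=1$ at the others too. By symmetry, $h(y)=-\mathbf 1$ whenever $k\ge n/2$. The case $k=n/2$ is a contradiction. ∎
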